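# On Gap-dependent Bounds for Reinforcement Learning with Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a suboptimality gap makes reinforcement learning with general function approximation sample-efficient. Earlier polynomial guarantees combine the gap with a simulator or with structural conditions on the dynamics, the data or the function class. Without such conditions, exponential lower bounds are known even for a constant gap.

We show that none of these conditions is needed when the optimal action is unique and the gap is comparable to the range of the optimal values. Suppose that a policy class $\Pi$ contains the optimal policy, that every other action loses at least $\Delta$, and that $Q^*$ is known up to an interval of length $B$. Up to factors polynomial in the horizon $H$, the number of actions $A$ and $1/\Delta$, the minimax number of episodes needed to find an $\epsilon$-optimal policy is
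$$\sum_{i\le B/\Delta}\binom Hi (A-1)^i\cdot\frac{\log|\Pi|}{\epsilon}.$$
This is polynomial whenever $B/\Delta$ is bounded, for every policy class and every transition kernel. In particular, linear $Q^*$ with bounded values, unique optimal actions and a constant gap is learnable online from polynomially many episodes. We also give upper and lower bounds for arbitrary gap profiles and under a margin condition.

## 1 Introduction

A gap between the best action and the others is a standard way to describe an easy reinforcement learning (RL) problem. In tabular MDPs it gives logarithmic regret (Simchowitz and Jamieson, 2019). Wang, Cui and Du (2022) showed that it also improves the offline sample complexity from $1/\epsilon^2$ to $1/\epsilon$, and they proposed extending their results to function approximation.

With function approximation, the first question is whether a gap makes learning feasible at all. The weakest useful assumption is *realizability*: the learner's class contains the optimal policy, or the optimal value function. Under this assumption alone, about $A^H$ episodes are needed (Krishnamurthy, Agarwal and Langford, 2016). Wang, Wang and Kakade (2021) proved an exponential lower bound even for linear $Q^*$ with a constant gap. Positive results have therefore added resets, low variance, linear dynamics, Bellman completeness or realizable density ratios.

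Each of these two lower bounds has a special feature. In the first, almost every state has tied actions. The second has exponentially many actions. We show that once both features are excluded, a constant gap and bounded values make realizability sufficient.

The reason is as follows. If $Q^*$ has range $B$ and each wrong action costs $\Delta$, then the loss from more than $B/\Delta$ mistakes cannot all be hidden in the future. Part of it must already appear in the observed rewards. The learner therefore only needs to examine a Hamming ball of radius $B/\Delta$ around each candidate policy. The difficulty is to do this for exponentially many candidates at once, in a stochastic environment, without resets and without being able to estimate Bellman errors.

### 1.1 Main Contributions

Let
$$\mathrm{Vol}_k=\sum_{i\le k}\binom Hi(A-1)^i\le (HA)^k$$
be the size of a Hamming ball of radius $k$ in $[A]^H$. Table 1 collects the bounds.

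1. **A gap makes policy realizability sufficient.** With $k=\lceil B/\Delta\rceil$, we learn an $\epsilon$-optimal policy from $\mathrm{Vol}_k\cdot\mathrm{poly}(H,1/\Delta)\cdot\log(|\Pi|/\delta)/\epsilon$ episodes (Theorem 4.1). To our knowledge, this is the first polynomial guarantee for online RL with an arbitrary policy class that assumes only a gap and a bound on the range of $Q^*$.

2. **The bound is tight.** The factor $\mathrm{Vol}_k$ is necessary up to a polynomial whose degree does not depend on $k$. The factors $\log|\Pi|$ and $1/\epsilon$ are necessary at the same time (Corollary 7.1).

3. **Linear $Q^*$ with few actions.** In the class containing the hard instances of Wang, Wang and Kakade, the sample complexity is polynomial in $d$, $H$ and $A$ (Corollary 4.1). Their exponentially large action set is therefore essential.

4. **General gaps.** For any profile of gaps, including ties, the complexity is governed by the number of action sequences with total gap about $B$ or less (Theorems 5.1 and 7.1). Under a margin condition with exponent $\alpha$, it is $\exp(\widetilde\Theta(H^{1/(1+\alpha)}))$ at constant accuracy (Theorems 5.2 and 7.2).

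All the upper bounds come from one algorithm, which chooses its own behavior policies. Appendix D shows that this freedom is needed: a logged dataset with bounded concentrability does not suffice.

| Condition | Upper bound | Lower bound |
|---|---|---|
| Ties allowed (known) | $A^H\log\lvert\Pi\rvert/\epsilon^2$ | $A^H$ |
| **Strict gap $\Delta$, range $B$** | $\mathrm{Vol}_k\log\lvert\Pi\rvert/\epsilon$ | $\mathrm{Vol}_{k-3}\log\lvert\Pi\rvert/\epsilon$ |
| **Gap profile, range $B$** | $\Gamma(\beta)\log\lvert\mathcal Q\rvert/\epsilon^2$, $\beta>B$ | $\Gamma(B-2D)\log\lvert\mathcal Q\rvert/\epsilon$ |
| **Margin exponent $\alpha$** | $\exp(\widetilde O(H^{1/(1+\alpha)}))\log\lvert\Pi\rvert$ | $\exp(\Omega(H^{1/(1+\alpha)}))$ |

*Table 1. Numbers of episodes, with polynomial factors omitted. Rows in bold are new. Here $k=\lceil B/\Delta\rceil$, $\mathcal Q$ is a class containing $Q^*$, $\Gamma(\beta)$ counts the action sequences whose total gap under the profile is at most $\beta$, and $D$ bounds the entries of the profile. The last row is for constant $\epsilon$.*

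## 2 Related Work

**Gap-dependent Bounds with Function Approximation.** Logarithmic regret is known for linear MDPs (He, Zhou and Gu, 2021). For linear $Q^*$, a gap gives polynomial sample complexity under any one of the following additions:

- a generative model (Du, Kakade, Wang and Yang, 2020);
- the ability to revisit states (Li et al., 2021);
- low variance (Du, Luo, Wang and Zhang, 2019);
- hypercontractive features (Wang, Wang and Kakade, 2021).

Weisz, Szepesvári and György (2022) proved an exponential lower bound with polynomially many actions and no gap, and expected a constant-gap version to hold online. By Corollary 4.1, such a version must have ties, or values that are large compared with the gap. For general classes, Mhammedi, Foster and Rakhlin (2024) use a gap together with resets and pushforward coverability.

**Gap-dependent Bounds in Offline Learning.** Hu, Kallus and Uehara (2021) obtain fast rates from a margin condition. Chen and Jiang (2022) and Liu, Snyder and Wei (2026) use a strict gap, as we do. They also need realizable density ratios, Bellman completeness or low Bellman rank. Foster et al. (2022) and Jia et al. (2024) show that realizability and concentrability alone are insufficient offline.

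**Learning with a Policy Class.** Importance sampling costs about $A^H\log|\Pi|$ episodes (Kearns, Mansour and Ng, 1999). Jia et al. (2023) improve on this for classes with special combinatorial structure. We allow every finite class.

**Search with an Approximate Value Function.** The count $\mathrm{Vol}_{B/\Delta}$ has precedents in planning. These include the analysis of A* with a heuristic of bounded error (Pohl, 1977), limited discrepancy search (Harvey and Ginsberg, 1995), and optimistic planning, whose cost counts near-optimal action sequences (Hren and Munos, 2008; Bubeck and Munos, 2010). Those methods search deterministic systems or open-loop plans. We show that the same count governs the learning of closed-loop policies in stochastic MDPs where no state need ever repeat. Laidlaw, Russell and Dragan (2023) study a different effective horizon, based on the values of the random policy.

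Our algorithm uses two standard devices: exponential weights with importance sampling (Auer et al., 2002), and an optimistic value on leaving a trusted region (Brafman and Tennenholtz, 2002).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural. $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. A tilde also hides logarithmic factors.

### 3.1 Markov Decision Processes

An episodic MDP has a countable state space of arbitrary size, $A\ge2$ actions and horizon $H$. Its initial distribution, transitions and reward distributions are unknown. Rewards lie in $[0,1]$. We use the usual $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$, with $V_{H+1}^*=0$. The expected total reward of $\pi$ is $V_0^\pi$, and $\mathrm{Subopt}(\pi)=V_0^*-V_0^\pi$.

**Sub-optimality Gap.** Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Let $\Delta_h(s)$ be the second smallest of these $A$ numbers. It is zero when two actions are optimal.

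**Paths.** A path is a sequence $x_h=(s_1,a_1,\dots,s_h,a_h)$, and $x_0$ is the empty path. Its total gap is $\mathrm{gap}(x_h)=\sum_{i\le h}\mathrm{gap}_i(s_i,a_i)$.

### 3.2 Reinforcement Learning with a Policy Class

In each of $N$ episodes the learner picks a behavior policy and observes one trajectory. It cannot reset to an earlier state. It then outputs a policy, which may be a mixture of deterministic policies. Throughout, $\epsilon,\delta\in(0,1)$.

**Assumption 3.1 (Realizability).** The learner has a finite class $\Pi$ of deterministic policies. Some $\pi^*\in\Pi$ takes an optimal action at every step and state.

**Assumption 3.2 (Value range).** The learner knows a number $B\in(0,H]$ and a baseline $Q^0$ with
$$Q_h^0(s,a)\le Q_h^*(s,a)\le Q^0_h(s,a)+B\qquad\text{for all }h,s,a.$$

This always holds with $Q^0=0$ and $B=H$, so $B$ is a parameter of the instance. It is small when $Q^*$ is bounded, or when a rough estimate of $Q^*$ is available. If $Q_h^*$ has small span at each step, as is commonly assumed in average-reward RL, the baseline can be learned (Corollary 4.2). Only the optimal values are restricted. Other policies may lose order $H$, and the effect of an action may be delayed until the last step.

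**Assumption 3.3 (Strict gap).** The learner knows $\Delta>0$ with $\Delta_h(s)\ge\Delta$ for all $h,s$.

This is stronger than a lower bound on the smallest positive gap, because it excludes ties. Section 7 shows that ties cannot be allowed freely. Applying the assumption at step $H$ gives $\Delta\le1$.

### 3.3 Truncated Hedge

Each candidate policy comes with a claim about which paths are nearly optimal, and with a way to explore those paths.

**Definition 3.1 (Hypothesis).** A hypothesis of width $W\ge1$ is a triple $f=(\pi_f,\mathcal N_f,q_f)$. Here $\pi_f$ is a deterministic policy, $\mathcal N_f$ is a set of paths, and $q_f$ is a randomized rule that chooses actions from the states and actions seen so far. We require
$$q_f(x)\ge1/W\qquad\text{for all }x\in\mathcal N_f,$$
where $q_f(x_h)$ is the probability that $q_f$ plays $a_1,\dots,a_h$ when shown $s_1,\dots,s_h$.

The main example is the **ball of radius $k$ around $\pi$**. Its policy is $\pi$, and its set consists of the paths that disagree with $\pi$ at most $k$ times. To explore it, identify the actions with $\mathbb Z_A$. Draw $z\in\mathbb Z_A^H$ uniformly among the words with at most $k$ nonzero entries, and play $\pi_h(s_h)+z_h$. The width is $\mathrm{Vol}_k$.

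> **Algorithm 1 (Truncated Hedge).**
>
> **Input:** a finite class $\mathcal F$ of hypotheses, $Q^0$, $B$, a level $\beta>B$ and a step size $\gamma$.
>
> Set $\kappa=(\beta-B)/(2\beta)$, and let $\nu_1$ be uniform on $\mathcal F$. For $t=1,\dots,N$:
>
> 1. Draw a hypothesis from $\nu_t$ and run its exploration rule for one episode.
> 2. Let $b_t(x)=\sum_f\nu_t(f)q_f(x)$. Call a nonempty path $x$ *trusted* if $\nu_t\{f:x\in\mathcal N_f\}\ge\kappa$.
> 3. For each $f$, replay $\pi_f$ on the episode by Algorithm 2 to obtain $(w_f,U_f)$.
> 4. Set $Y_t(f)=w_fU_f+\beta\sum_g\nu_t(g)\,w_g\,\mathbb I\{\text{the replay of }\pi_g\text{ exits at a path in }\mathcal N_f\}$.
> 5. Set $\nu_{t+1}(f)\propto\nu_t(f)\exp(\gamma Y_t(f))$.
>
> **Output:** the mixture $\hat\pi$ that draws $t$ uniformly from $[N]$, draws $f\sim\nu_t$ and follows $\pi_f$.

> **Algorithm 2 (Replay of $\pi$).**
>
> For $h=1,\dots,H$, let $x'=(x_{h-1},s_h,\pi_h(s_h))$.
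>
> - If $x'$ is not trusted, *exit at $x'$* and return $w=1/b_t(x_{h-1})$ and $U=\sum_{i<h}r_i+Q_h^0(s_h,\pi_h(s_h))+B$.
> - Otherwise, if $a_h\ne\pi_h(s_h)$, return $w=U=0$.
>
> If the loop ends, return $w=1/b_t(x_H)$ and $U=\sum_{i\le H}r_i$.

## 4 Polynomial Sample Complexity with Assumption 3.3

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold, and let $k=\lceil B/\Delta\rceil$. Run Algorithm 1 on the balls of radius $k$ around the policies in $\Pi$, with $\beta=(k+1)\Delta$ and the step size of Theorem 6.1(a). After
$$N=O\!\left(\mathrm{Vol}_k\cdot\frac{H^3k^2\log(|\Pi|/\delta)}{\Delta^2\,\epsilon}\right)$$
episodes, its output is $\epsilon$-optimal with probability at least $1-\delta$.

*Sketch of Proof.* A path outside the ball around $\pi^*$ has total gap at least $\beta>B$. Cutting off a trajectory there gains an optimistic bonus of at most $B$, which is less than the trajectory has already lost. Hence it is safe to evaluate policies only on trusted paths, where the importance weights are at most $\mathrm{Vol}_k/\kappa$. The gap also bounds the variance by the loss, which gives the rate $1/\epsilon$. Section 6 explains the argument, and Appendices A and B contain the proof. ∎

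The first consequence concerns linear $Q^*$. We state it with signed rewards, as in Wang, Wang and Kakade (2021).

**Corollary 4.1.** Let the rewards lie in $[-1,1]$. Suppose that $Q_h^*(s,a)=\langle\phi_h(s,a),\theta_h^*\rangle$ for known features in $\mathbb R^d$, with $\|\phi_h\|_2\le1$, $\|\theta_h^*\|_2\le R$ and $|Q_h^*|\le b$. Suppose Assumption 3.3 holds, and let $k=\lceil2b/\Delta\rceil$. Then
$$O\!\left((HA)^{k}\cdot\frac{H^3k^2\,\big(dH\log(1+6R/\Delta)+\log(1/\delta)\big)}{\Delta^2\,\epsilon}\right)$$
episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.

The hard instances of Wang, Wang and Kakade meet these conditions with constant $R$, $b$ and $\Delta$. So their lower bound of $2^{\Omega(\min\{d,H\})}$ has no counterpart in this class with polynomially many actions.

The second consequence removes the need for a known baseline.

**Corollary 4.2.** Suppose Assumptions 3.1 and 3.3 hold, and $\sup_{s,a}Q_h^*(s,a)-\inf_{s,a}Q_h^*(s,a)\le\sigma$ for every $h$, with $\sigma$ known. Let $k=\lceil2\sigma/\Delta\rceil+1$. Then
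$$O\!\left(\mathrm{Vol}_k\cdot\frac{H^4k^2\log(2H|\Pi|/\delta)}{\Delta^2\min\{\epsilon,\Delta\}}\right)$$
episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.

## 5 Gap-dependent Upper Bounds without Assumption 3.3

A few ties or small gaps violate Assumption 3.3, but they should cost little. We give two results that make this precise.

A **gap profile** is an array with $0=\Delta_{h,1}\le\dots\le\Delta_{h,A}$ for each $h\in[H]$. An MDP *has* this profile if, at every state of step $h$, the $i$-th smallest gap is at least $\Delta_{h,i}$. Define
$$\Gamma(\beta)=\#\Big\{z\in[A]^H:\ \sum_{h}\Delta_{h,z_h}\le\beta\Big\}.$$

**Theorem 5.1.** Suppose that $Q^*$ belongs to a known finite class $\mathcal Q$, that the MDP has a known gap profile, and that Assumption 3.2 holds. For every $\beta\in(B,3H]$,
$$N=O\!\left(\Gamma(\beta)\cdot\frac{H^4\beta\log(|\mathcal Q|/\delta)}{(\beta-B)^3\,\epsilon^2}\right)$$
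episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.

In large state spaces it is also natural to ask only that small gaps be rare. The next assumption is a conditional version of the usual margin condition, with ties counted as small gaps.

**Assumption 5.1 (Margin).** There are known $c\ge1$ and $\alpha>0$ such that, for every $u>0$ and every previous state and action,
$$\mathbb P\big(\Delta_h(s_h)<uB\mid s_{h-1},a_{h-1}\big)\le c\,u^\alpha.$$
For $h=1$, the probability is over the initial state.

**Theorem 5.2.** Suppose Assumptions 3.1, 3.2 and 5.1 hold, and let
$$k=\big\lceil2(c+1)H^{1/(1+\alpha)}+\log(64H/\epsilon)\big\rceil.$$
Then $O\big(\mathrm{Vol}_k\,H^4\log(|\Pi|/\delta)/(B\epsilon)^2\big)$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.

For example, if $\Delta_h(s_h)/B$ has a bounded conditional density, then $\alpha=1$. The factor $A^H$ then becomes $\exp(\widetilde O(\sqrt H))$ for every policy class.

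## 6 Main Proof Techniques

### 6.1 Valid Hypotheses

All the upper bounds are instances of one theorem. It asks that a single hypothesis be correct about which paths are nearly optimal.

**Definition 6.1.** A hypothesis $f^*\in\mathcal F$ is $(\beta,\eta)$-*valid* if $\pi_{f^*}$ is optimal at every step and state and, for every $f\in\mathcal F$,
$$\mathbb P^{\pi_f}\big(\exists h\in[H]:\ x_h\notin\mathcal N_{f^*}\text{ and }\mathrm{gap}(x_h)<\beta\big)\le\eta.$$

**Theorem 6.1.** Suppose Assumption 3.2 holds and $B<\beta\le3H$. Let $\mathcal F$ be a finite class of hypotheses of width $W$ that contains a $(\beta,\eta)$-valid one. Put $M=5HW/\kappa$ and $\iota=\log(|\mathcal F|/\delta)$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.

(a) Suppose that $\eta=0$ and Assumption 3.3 holds. If $\gamma=\dfrac{\kappa\Delta}{12HM}$ and $N\ge\dfrac{480H^3W\iota}{\beta\kappa^3\Delta\epsilon}$, then $\mathrm{Subopt}(\hat\pi)\le\epsilon$.

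(b) If $\gamma=\dfrac{\beta\kappa\epsilon}{64H^2M}$ and $N\ge\dfrac{5120H^4W\iota}{\beta^2\kappa^3\epsilon^2}$, then $\mathrm{Subopt}(\hat\pi)\le\epsilon+8H\eta/\kappa$.

### 6.2 Paying for Truncation with the Gap

Take $\eta=0$ and fix a round. Draw a policy from the current weights, and run it until its path is no longer trusted. Let $p$ be the probability that this happens. Let $p_*$ be the probability that it happens at a path in $\mathcal N_{f^*}$. Let $G$ be the expected total gap up to the stopping time.

The score $Y_t$ has two terms, one for each kind of exit.

- **An exit outside $\mathcal N_{f^*}$** has already cost at least $\beta$. It earns a bonus of at most $B$. So the first term of the score favors $f^*$.
- **An exit inside $\mathcal N_{f^*}$** occurs at a path claimed by $f^*$ and by less than a $\kappa$ fraction of the weight. So the second term favors $f^*$.

Adding the two, the expected score of $f^*$ exceeds the weighted average by at least
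$$G+\beta p_*-(B+\kappa\beta)p\ \ge\ \kappa\,(G+\beta p_*),$$
because $G+\beta p_*\ge\beta p$. The current policy has suboptimality at most $G+Hp$. Thus the weight of $f^*$ grows at a rate proportional to the current suboptimality. Its logarithm can grow by at most $\log|\mathcal F|$ in total.

The argument never estimates a Bellman error or compares two state distributions. For this reason it needs no completeness or coverage condition.

## 7 Gap-dependent Lower Bounds

We begin with a bound that holds for every gap profile. The learner is told the whole family of MDPs, so the bound applies equally to policy classes, value classes and model classes.

**Theorem 7.1.** Fix a gap profile whose entries are at most $D$, where $0<2D\le B\le1$. Suppose that $\Gamma:=\Gamma(B-2D)\ge8$. For every integer $m\ge1$ and every $\epsilon\le D/2$, there are $\Gamma^m$ MDPs with this profile that satisfy Assumption 3.2 with a common baseline and have the following property. Any algorithm that uses
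$$N\le\frac{\Gamma\,m\,D}{16\,\epsilon}$$
episodes has $\mathrm{Subopt}(\hat\pi)>\epsilon$ with probability at least $1/2$ on one of them.

Take $\Delta_{h,i}=D=\Delta$ for all $i\ge2$. Then $\Gamma=\mathrm{Vol}_{\lfloor B/\Delta\rfloor-2}$. The optimal policies form a class with $\log|\Pi|=m\log\Gamma\le mH\log A$. This gives the following corollary.

**Corollary 7.1.** Let $B\le1$, $k=\lceil B/\Delta\rceil$, $\mathrm{Vol}_{k-3}\ge8$ and $\epsilon\le\Delta/2$. There are arbitrarily large classes $\Pi$ for which, under Assumptions 3.1–3.3, success with probability above $1/2$ requires
$$N=\Omega\!\left(\mathrm{Vol}_{k-3}\cdot\frac{\Delta\log|\Pi|}{\epsilon\,H\log A}\right).$$

Since $\mathrm{Vol}_{j+1}\le HA\cdot\mathrm{Vol}_j$, this matches Theorem 4.1 up to a fixed polynomial in $H$, $A$ and $1/\Delta$.

Neither the range nor the strict gap is enough by itself. If $B\ge(H+2)\Delta$, then $\Gamma=A^H$. The all-zero profile with $D=B/2$ also gives $\Gamma=A^H$, and it recovers the classical tree in which every positive gap is at least $B/2$.

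The exponent of $H$ in Theorem 5.2 is optimal as well.

**Theorem 7.2.** Let $\alpha>0$ and $n=\lfloor H^{1/(1+\alpha)}/2\rfloor\ge4$. There are $2^n$ two-action MDPs that satisfy Assumptions 3.2 and 5.1, with $B=1$, $c=4^\alpha$ and a common baseline. Any algorithm that uses fewer than $2^{n-3}$ episodes has $\mathrm{Subopt}(\hat\pi)>1/8$ with probability at least $1/2$ on one of them.

The proofs are in Appendix C. They add known action costs to the classical tree with one rewarded leaf. The factor $1/\epsilon$ comes from diluting the initial distribution, as in Wang, Cui and Du (2022).

## 8 Conclusion

Under realizability alone, the cost of RL is governed by the number of action sequences whose loss can hide within the range of $Q^*$. With a strict gap, this count determines the minimax sample complexity up to polynomial factors, and the ratio $B/\Delta$ replaces the horizon in the exponent.

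Algorithm 1 enumerates its class, so our guarantees are statistical. Whether Corollary 4.1 can be achieved in polynomial time remains open. So do the best polynomial factors, and the case of linear $Q^*$ with few actions, a constant smallest positive gap and unrestricted ties.

## A Proof of Theorem 6.1

### A.1 Definitions

In Sections A.1–A.3 we fix a round, condition on the earlier rounds, and drop the index $t$. Let $f^*$ be the valid hypothesis and put $\pi^*=\pi_{f^*}$.

We write $\mathbb E$ for expectation over the episode that the algorithm collects. We write $\mathbb P^\nu$ and $\mathbb E^\nu$ for the experiment that draws $g\sim\nu$ and runs $\pi_g$.

On a trajectory, let $\tau$ be the first $h$ such that $x_h$ is not trusted. Put $\tau=H+1$ if there is none. Define
$$U=\sum_{h<\tau}r_h+\mathbb I\{\tau\le H\}\big(Q^0_\tau(s_\tau,a_\tau)+B\big).$$
Assumption 3.2 gives $Q^*\le Q^0+B\le Q^*+B$. Hence $0\le U\le2H$. Further, let
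$$p=\mathbb P^\nu(\tau\le H),\qquad p(f)=\mathbb P^\nu(\tau\le H,\ x_\tau\in\mathcal N_f),\qquad p_*=p(f^*),$$
$$G=\mathbb E^\nu\big[\mathrm{gap}(x_{\tau\wedge H})\big],\qquad Z=G+\beta p_*+\beta\eta.$$

### A.2 Tools

**Lemma A.1 (Replay).** Every replay weight is at most $W/\kappa$. Let $\psi$ be a bounded function of the stopped trajectory $(\tau,x_{\tau\wedge H},r_1,\dots,r_{\tau-1})$. Let $\psi_f$ be its value on the replay of $\pi_f$, taken to be zero if $w_f=0$. Then
$$\mathbb E[w_f\psi_f]=\mathbb E^{\pi_f}[\psi].$$
Consequently $0\le Y(f)\le M$ and $\mathbb E[Y(f)]=\mathbb E^{\pi_f}[U]+\beta p(f)$.

*Proof.* A trusted path $x$ satisfies
$$b(x)\ge\nu\{f:x\in\mathcal N_f\}/W\ge\kappa/W,$$
and $b(x_0)=1$. A nonzero weight equals $1/b(x_{\tau-1})$, and $x_{\tau-1}$ is trusted or empty. This proves the first claim.

A stopped trajectory of $\pi_f$ is determined by $x_{\tau-1}$, the rewards along it and, when $\tau\le H$, the state $s_\tau$. The replay produces this trajectory exactly when the collected episode begins with the same data. Under $\pi_f$, the law of these data is a product of factors from the environment. Under the behavior of the algorithm, it is the same product times $b(x_{\tau-1})>0$. The weight cancels this last factor.

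Apply the identity to $U$ and to $\mathbb I\{\tau\le H,\ x_\tau\in\mathcal N_f\}$ to obtain the mean of $Y(f)$. Finally, $0\le Y(f)\le(2H+\beta)W/\kappa\le M$. ∎

**Lemma A.2 (Stopped value identity).** For every policy $\pi$,
$$V_0^*=\mathbb E^\pi\Big[\sum_{h<\tau}r_h+\mathbb I\{\tau\le H\}\,Q_\tau^*(s_\tau,a_\tau)+\mathrm{gap}(x_{\tau\wedge H})\Big].$$

*Proof.* For $h\le H$, put
$$L_h=\sum_{i<h}r_i+Q_h^*(s_h,a_h)+\mathrm{gap}(x_h)=\sum_{i<h}r_i+V_h^*(s_h)+\mathrm{gap}(x_{h-1}).$$
Define $L_{H+1}$ by the second expression. By the Bellman equation, $(L_h)$ is a martingale for the filtration generated by $(x_h,r_1,\dots,r_{h-1})$. Its mean is $V_0^*$. Since $\tau$ is a bounded stopping time, optional stopping gives the claim. ∎

### A.3 Progress and Variance in One Round

Put $X(f)=Y(f)-Y(f^*)$. By Lemma A.1, $|X(f)|\le M$.

**Lemma A.3 (Progress).** The following hold:

1. $Z\ge\beta p$;
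2. $\sum_f\nu(f)\,\mathrm{Subopt}(\pi_f)\le4HZ/\beta$;
3. $\rho:=-\sum_f\nu(f)\,\mathbb E[X(f)]\ge\kappa Z-\beta\eta$.

*Proof.* (1) Under $\mathbb P^\nu$, the trajectory exits outside $\mathcal N_{f^*}$ with probability $p-p_*$. By validity, it exits with $\mathrm{gap}(x_\tau)\ge\beta$ with probability at least $p-p_*-\eta$. So $G\ge\beta(p-p_*-\eta)$.

(2) Rewards are nonnegative and $Q^*\le H$. Lemma A.2 therefore gives
$$\sum_f\nu(f)V_0^{\pi_f}\ge\mathbb E^\nu\Big[\sum_{h<\tau}r_h\Big]\ge V_0^*-G-Hp.$$
By (1) and $\beta\le3H$, we have $G+Hp\le(1+H/\beta)Z\le4HZ/\beta$.

(3) The policy $\pi^*$ accumulates no gap. Lemma A.2 and Assumption 3.2 give
$$\mathbb E^{\pi^*}[U]\ge V_0^*,\qquad\mathbb E^\nu[U]\le V_0^*-G+Bp.$$
The path $x_\tau$ is not trusted, so
$$\sum_f\nu(f)\,p(f)=\mathbb E^\nu\big[\mathbb I\{\tau\le H\}\,\nu\{f:x_\tau\in\mathcal N_f\}\big]\le\kappa p.$$
Combining these with Lemma A.1 yields
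$$\rho\ge G+\beta p_*-(B+\kappa\beta)p.$$
The definition of $\kappa$ gives $B+\kappa\beta=(1-\kappa)\beta$. By (1), the right side is at least $Z-\beta\eta-(1-\kappa)Z$. ∎

**Lemma A.4 (Variance).** Let $v=\sum_f\nu(f)\,\mathbb E|X(f)|$. Then $v\le4H+2Z$. Under Assumption 3.3, $v\le6HZ/\Delta$.

*Proof.* Fix $f$. Let $E$ be the event that $\pi_f$ and $\pi^*$ prescribe different actions at $s_h$ for some $h\le\tau\wedge H$.

The two policies induce the same law on the trajectory up to and including the first state where they differ. That part of the trajectory determines $E$, because $\{\tau\ge h\}$ depends only on $x_{h-1}$. Hence
$$d_f:=\mathbb P^{\pi_f}(E)=\mathbb P^{\pi^*}(E).$$

If one of the two replays has nonzero weight and $E$ fails on it, the other replay is identical. Therefore
$$|w_fU_f-w_{f^*}U_{f^*}|\le2H\big(w_f\,\mathbb I\{E\text{ on the replay of }\pi_f\}+w_{f^*}\mathbb I\{E\text{ on the replay of }\pi^*\}\big).$$
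By Lemma A.1, the right side has mean $4Hd_f$.

The second terms of $Y(f)$ and $Y(f^*)$ are nonnegative, with means $\beta p(f)$ and $\beta p_*$. Averaging over $f$ gives
$$v\le4H\sum_f\nu(f)d_f+\beta\kappa p+\beta p_*\le4H\sum_f\nu(f)d_f+2Z.$$
The first claim follows from $d_f\le1$.

Under Assumption 3.3, a trajectory of $\pi_f$ on which $E$ holds has $\mathrm{gap}(x_{\tau\wedge H})\ge\Delta$. So $\sum_f\nu(f)d_f\le G/\Delta\le Z/\Delta$. Since $\Delta\le H$, the second claim follows. ∎

### A.4 Main Proof

Restore the index $t$. The update rule gives
$$\frac1{\nu_{t+1}(f^*)}=\frac1{\nu_t(f^*)}\sum_f\nu_t(f)\,e^{\gamma X_t(f)}.$$
Both step sizes satisfy $\gamma M\le\kappa/4\le1$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and $X_t(f)^2\le M|X_t(f)|$. Given the earlier rounds, the sum above then has mean at most
$$1-\gamma\rho_t+\gamma^2Mv_t\le\exp\big(-\gamma(\rho_t-\gamma Mv_t)\big).$$
It follows that
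$$\frac1{\nu_{t+1}(f^*)}\exp\Big(\gamma\sum_{i\le t}(\rho_i-\gamma Mv_i)\Big)$$
is a nonnegative supermartingale that starts at $|\mathcal F|$. Since $\nu_{N+1}(f^*)\le1$, Markov's inequality shows that with probability at least $1-\delta$,
$$\sum_{t=1}^N(\rho_t-\gamma Mv_t)\le\iota/\gamma.\tag{1}$$
Let $\bar Z$ be the average of $Z_1,\dots,Z_N$. Lemma A.3 gives $\mathrm{Subopt}(\hat\pi)\le4H\bar Z/\beta$.

**Part (a).** Lemmas A.3 and A.4 give $\rho_t-\gamma Mv_t\ge\kappa Z_t/2$. By (1),
$$\mathrm{Subopt}(\hat\pi)\le\frac{8H\iota}{\beta\kappa\gamma N}=\frac{480H^3W\iota}{\beta\kappa^3\Delta N}\le\epsilon.$$

**Part (b).** The same lemmas and $\gamma M\le\kappa/4$ give
$$\rho_t-\gamma Mv_t\ge\kappa Z_t/2-\beta\eta-4H\gamma M.$$
By (1),
$$\mathrm{Subopt}(\hat\pi)\le\frac{8H}{\beta\kappa}\Big(\frac\iota{\gamma N}+4H\gamma M+\beta\eta\Big)\le\frac\epsilon2+\frac\epsilon2+\frac{8H\eta}\kappa.\qquad∎$$

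## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

A path outside the ball around $\pi^*$ contains at least $k+1$ suboptimal actions. Its total gap is at least $(k+1)\Delta=\beta$. So this ball is $(\beta,0)$-valid.

We have $B+\Delta\le\beta\le B+2\Delta\le3H$. Hence $\kappa\ge1/(2(k+1))$ and
$$\beta\kappa^3\ge\frac{\Delta}{8(k+1)^2}\ge\frac\Delta{32k^2}.$$
Apply Theorem 6.1(a) with $W=\mathrm{Vol}_k$. ∎

### B.2 Proof of Corollary 4.1

We may assume $b\le H$. Replace each reward $r$ by $(r+1)/2$. The optimal values become $(Q_h^*+H-h+1)/2$. Assumption 3.2 now holds with $Q_h^0=(H-h+1-b)/2$ and $B=b$. Assumption 3.3 holds with gap $\Delta/2$.

Take a $\Delta/3$-net of the ball of radius $R$ in $\mathbb R^d$, with at most $(1+6R/\Delta)^d$ points. Let $\Pi$ consist of the greedy policies obtained by choosing one net point for each step. The points nearest to the $\theta_h^*$ change each original action value by at most $\Delta/3$, so their greedy policy is optimal. Apply Theorem 4.1 with accuracy $\epsilon/2$. ∎

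### B.3 Proof of Corollary 4.2

Let $\mu$ be the uniformly random policy, and let $m_h=\mathbb E^\mu[Q_h^*(s_h,a_h)]$. Then $|Q_h^*-m_h|\le\sigma$ everywhere. If $|\hat m_h-m_h|\le\Delta/2$, the constant $\hat m_h-\sigma-\Delta/2$ is a baseline for step $h$ with $B=2\sigma+\Delta$.

We compute such estimates for $h=H,\dots,1$. Suppose they are available for the steps after $h$.

1. Consider the MDP formed by steps $h+1,\dots,H$, started from the law of $s_{h+1}$ under $\mu$. Theorem 4.1 gives a $\Delta/4$-optimal policy for it. If $B$ exceeds its horizon, use the zero baseline instead, which does not increase $k$. Skip this step when $h=H$.
2. Follow $\mu$ through step $h$ and the learned policy afterwards. The expected reward from step $h$ onward lies in $[m_h-\Delta/4,m_h]$. By Hoeffding's inequality, $O(H^2\log(2H/\delta)/\Delta^2)$ episodes estimate it within $\Delta/4$.

Finally, apply Theorem 4.1 to the whole MDP with accuracy $\epsilon$, again using the zero baseline if $B>H$. There are at most $2H$ calls in all. Give each one failure probability $\delta/(2H)$ and add their costs. ∎

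### B.4 Proof of Theorem 5.1

For $Q\in\mathcal Q$, rank the actions at each $(h,s)$ by decreasing $Q_h(s,\cdot)$, with a fixed rule for ties. Define a hypothesis as follows.

- Its policy plays the action of rank one.
- Its set consists of the paths whose ranks $z_1,\dots,z_h$ satisfy $\sum_{i\le h}\Delta_{i,z_i}\le\beta$.
- Its exploration rule draws one of the $\Gamma(\beta)$ admissible rank sequences of length $H$ uniformly and plays it.

Every admissible prefix extends by rank one, so the width is $\Gamma(\beta)$.

For $Q=Q^*$, the action of rank $i$ has gap at least $\Delta_{h,i}$. Hence every path outside its set has total gap above $\beta$, and this hypothesis is $(\beta,0)$-valid. Apply Theorem 6.1(b). ∎

### B.5 Proof of Theorem 5.2

Put $L=H^{1/(1+\alpha)}$, $\eta=\epsilon/(64H)$ and $\beta=2B$. Then $\kappa=1/4$.

Let $T$ count the steps with $\Delta_h(s_h)<B/L$. Under any policy, each step is counted with conditional probability at most $cL^{-\alpha}=cL/H$. So
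$$\mathbb E[e^T]\le\big(1+(e-1)cL/H\big)^H\le e^{2cL}.$$
By Markov's inequality, $T\le2cL+\log(1/\eta)$ with probability at least $1-\eta$.

On this event, a path with more than $k$ deviations from $\pi^*$ has more than $2L$ of them at states with $\Delta_h(s_h)\ge B/L$. Its total gap is at least $2B$. The ball of radius $k$ around $\pi^*$ is therefore $(\beta,\eta)$-valid.

Apply Theorem 6.1(b) with accuracy $\epsilon/2$, and note that $8H\eta/\kappa=\epsilon/2$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 7.1

**Construction.** Let $\lambda=2\epsilon/D\le1$. An episode starts in context $j\in[m]$ with probability $\lambda/m$ each, and in context $0$ otherwise. The state records the context and all earlier actions. At step $h$, action $i\in[A]$ gives reward $D-\Delta_{h,i}$.

Each context $j\in[m]$ has a target $z^j$, which is one of the $\Gamma$ sequences with $\sum_h\Delta_{h,z_h}\le B-2D$. Playing the whole target adds a bonus of $B-D$ to the last reward. All rewards lie in $[0,B]\subseteq[0,1]$. The choices of targets give $\Gamma^m$ MDPs.

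**Verification.** Let $Q_h^0=D(H-h)$. If the bonus is unreachable after action $i$, then
$$Q_h^*-Q_h^0=D-\Delta_{h,i}\in[0,D].$$
If the actions so far, including the current one, agree with the target $z$, then completing the target is optimal, and
$$Q_h^*-Q_h^0=B-\sum_{i\ge h}\Delta_{i,z_i}\in[2D,B].$$
So Assumption 3.2 holds. Off the target, the gaps equal the profile. On the target, every other action has gap at least $D$. Thus the MDP has the given profile. An episode in a context $j\in[m]$ that misses its target loses at least $D$.

**Main proof.** Draw the targets independently and uniformly. Let $\chi_j$ be the probability that $\hat\pi$ plays $z^j$ in context $j$.

Fix $j$. Run the algorithm with the bonus of context $j$ removed, and then run its output once in context $j$. List the action sequences played in that context. This list is independent of $z^j$, and its expected length is
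$$N\lambda/m+1\le\Gamma/8+1\le\Gamma/4.$$
If $z^j$ is not on the list, the real experiment with the same randomness is identical, and its final run misses the target. Hence $\mathbb E[\chi_j]\le1/4$.

By Markov's inequality, the average of the $\chi_j$ is below $1/2$ with probability at least $1/2$. On that event $\mathrm{Subopt}(\hat\pi)>\lambda D/2=\epsilon$. Some fixed choice of targets has at least this failure probability. ∎

### C.2 Proof of Theorem 7.2

**Construction.** Each step is flagged independently with probability $\xi=2n/H\le1$. The flag is shown before the action is chosen. The first $n$ flagged steps are called critical. The state records all flags so far and all earlier actions.

Action $0$ gives reward $1/4$. Action $1$ gives $1/4-1/(2n)$ at a critical step and $0$ elsewhere.

For $z\in\{0,1\}^n$, the target behavior plays $z_i$ at the $i$-th critical step and $0$ at every other step. Following it for the whole episode adds a bonus of $3/4$ to the last reward.

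**Verification.** The target behavior costs at most $1/2$ relative to always playing $0$. The calculation in C.1, with $D=1/4$ and $B=1$, gives Assumption 3.2. It also shows that a policy that misses the bonus with probability $1-\chi$ has suboptimality at least $(1-\chi)/4$.

We have $\Delta_h(s)\ge1/(2n)$ everywhere, and $\Delta_h(s)\ge1/4$ at unflagged steps. So the probability in Assumption 5.1 is:

- zero for $u\le1/(2n)$;
- at most $\xi\le(2n)^{-\alpha}\le u^\alpha$ for $1/(2n)<u\le1/4$, because $(2n)^{1+\alpha}\le H$;
- at most $1\le(4u)^\alpha$ for $u>1/4$.

**Main proof.** Draw $z$ uniformly. As in C.1, run the algorithm and then its output with the bonus removed. These episodes are independent of $z$.

An episode with $F$ flags matches the target with probability $2^{-\min\{n,F\}}$. Since $F$ is binomial,
$$\mathbb E\big[2^{-\min\{n,F\}}\big]\le2^{-n}+(1-\xi/2)^H\le2^{1-n}.$$
The coupling of C.1 shows that $\hat\pi$ collects the bonus with expected probability at most $(N+1)2^{1-n}\le1/4$. Markov's inequality then gives $\mathrm{Subopt}(\hat\pi)>1/8$ with probability at least $1/2$, for some $z$. ∎

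## D Necessity of Choosing the Behavior Policy

In the tabular case, Wang, Cui and Du (2022) need only a logged dataset that covers the optimal policy. Under our assumptions, even coverage of every policy cannot replace interaction. The example combines the hidden state labels of Foster et al. (2022) with the resampling action of Jia et al. (2024). Write $d_h^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$ at step $h$.

**Proposition D.1.** For $H\ge5$, there is a family of two-action MDPs that satisfy Assumptions 3.1–3.3 with $|\Pi|=2$, $B=1$ and $\Delta=1/4$. In each of them, the uniform policy $\mu$ satisfies $d_h^\pi\le4d_h^\mu$ for all $\pi$ and $h$. Any algorithm given $N\le2^{H-5}$ trajectories of $\mu$ has $\mathrm{Subopt}(\hat\pi)\ge1/4$ with probability at least $3/8$ on one of them.

*Proof.* There is one state at step $1$. Each later step has $2n$ states, secretly split into two halves of size $n$. The half containing $s_h$ defines a hidden bit $y_h$. Given $y_h$, the state is uniform in that half.

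For a secret $\theta\in\{0,1\}$, set $y_2=\mathbb I\{a_1=\theta\}$. For $2\le h<H$, action $0$ keeps the bit and action $1$ redraws it uniformly. The reward is $0$ at step $1$ and $\frac12\mathbb I\{a_h=0\}$ afterwards, with $y_H/2$ added at the last step.

Backward induction gives $V_h^*=(H-h+1+y_h)/2$ for $h\ge2$. Action $1$ has gap $1/4+y_h/2$ for $2\le h<H$ and gap $1/2$ at step $H$. The wrong first action has gap $1/2$. So the optimal policy plays $\theta$ and then always $0$, and $Q_h^0=(H-h)/2$ is a baseline with $B=1$.

Under $\mu$ the hidden bit is uniform. Hence $d_h^\mu=1/(4n)$ for $h\ge2$, whereas $d_h^\pi\le1/n$. At step $1$ the ratio is at most $2$.

Now draw the splits uniformly and independently. Conditional on the hidden bits and on no state appearing twice, the observed states are uniformly random distinct labels. So the dataset is within total variation $2HN^2/n$ of an ideal dataset whose labels are uniform and independent of everything else. Choose $n$ so that this is at most $1/16$.

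In the ideal dataset, an episode depends on $\theta$ only if $a_2=\dots=a_{H-1}=0$. This has probability $2^{2-H}$. The laws of the real dataset for $\theta=0$ and $\theta=1$ are therefore within total variation
$$N2^{2-H}+\tfrac18\le\tfrac14.$$

Consequently, for some $\theta$ and some choice of splits, with probability at least $3/8$ the output puts mass at least $1/2$ on the wrong first action. Such an output loses at least $1/4$. ∎
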